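# On the Cost of Staying Inside a Kernel Class

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine, up to absolute constants, the smallest excess risk that a learner can guarantee when its output must lie in the unit ball of a reproducing kernel Hilbert space. The formula holds for every bounded kernel, every given measure and every sample size. It is the fixed point of a semidefinite program, and it is not a function of the spectrum. Allowing outputs of norm $R$ has the effect of multiplying the sample size by $R^2$, until the unrestricted rate is reached. For an unknown measure we find the optimal spectral bound in terms of the numbers of labeled and unlabeled points.

## 1. Introduction

This article asks how well one can learn with a kernel class if the output has to belong to the class, and whether the eigenvalues of the kernel decide the answer.

Let $(\Omega,\mu)$ be a probability space, let $\Phi$ be a measurable map from $\Omega$ to the unit ball $B$ of $\ell_2$, and put $K(x,y)=\langle\Phi(x),\Phi(y)\rangle$. The kernel class is
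$$H_K=\{f_\beta=\langle\beta,\Phi(\cdot)\rangle:\ \beta\in B\}.$$
We write $T_K$ for the integral operator of $K$ on $L_2(\mu)$, with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ and orthonormal eigenfunctions $\phi_i$. The learner sees $n$ independent copies of $(X,Y)$, where $X\sim\mu$ and $|Y|\le1$. Nothing else is assumed about $Y$. The excess risk of $f$ is
$$\mathcal E(f)=\mathbb E(f(X)-Y)^2-\min_{h\in H_K}\mathbb E(h(X)-Y)^2 .$$

Mendelson (2003) showed that the localized Rademacher averages of $H_K$ are governed by
$$\psi(r)=\Big(\sum_i\min\{\lambda_i,r\}\Big)^{1/2}.$$
He deduced that, at scales above $1/n$, empirical minimization has excess risk $O(r_n)$, where $r_n>0$ solves $\psi(r)=r\sqrt n$. The learner in his model is *proper*, that is, it returns an element of $H_K$. We want the best performance of such a learner, and the gain from relaxing the requirement. For $1\le R\le\infty$ set
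$$M_n(R)=\inf_{\hat f}\ \sup_{Y|X}\ \mathbb E\,\mathcal E(\hat f).$$
The infimum runs over all randomized rules with values in $R\,H_K$, or in $L_2(\mu)$ if $R=\infty$. The benchmark in $\mathcal E$ is always the unit ball. For now the rule may depend on $K$ and $\mu$.

**Definition 1.1** *For $m\ge1$ and $r>0$, let*
$$\psi_m^2(r)=\sup_V\ \sum_i\min\{\lambda_i,r\}\,\langle T_V\phi_i,\phi_i\rangle ,$$
*where $V$ ranges over the kernels $V(x,y)=\langle v(x),v(y)\rangle$, with $v:\Omega\to\ell_2$ measurable, that satisfy*
$$\|T_V\|\le1\qquad\text{and}\qquad \sup_xV(x,x)\le m .$$
*Let $\rho_m$ be the positive solution of $\psi_m(r)=r\sqrt m$, and put $\rho_\infty=0$.*

Without the constraint on the diagonal, the supremum would be $\psi^2(r)$. Our first result says that this constraint is exactly the correction needed.

**Theorem 1.2** *With an absolute constant $c>0$, all $K$, $\mu$ and $n$ satisfy*
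$$c\rho_n\le M_n(1)\le12\rho_n .$$
*Moreover,*
$$\sum_i\min\{\lambda_i,r\}\min\{1,n\lambda_i\}\ \le\ \psi_n^2(r)\ \le\ \sum_{i\le n}\min\{\lambda_i,r\},\tag{1.1}$$
*and for every spectrum, each of the two bounds is attained by some pair $(K,\mu)$.*

Thus eigenvalues above $1/n$ always count in full, and those beyond the $n$-th can be dropped from Mendelson's bound. What the others contribute depends on the eigenfunctions. For example, if there are $n$ nonzero eigenvalues, all equal to $n^{-3/2}$, then $M_n(1)$ is of order $1/n$ for one kernel and of order $n^{-3/4}$ for another.

Next we enlarge the radius. Let $q_n>0$ solve $\sum_i\min\{\lambda_i,q\}^2=nq^3$.

**Theorem 1.3** *If $\lambda_1\ge1/n$, then for all $1\le R\le\infty$,*
$$c\,(q_n+\rho_{nR^2})\le M_n(R)\le C\,(q_n+\rho_{nR^2}),$$
*where $c,C>0$ are absolute constants.*

The floor $q_n$ is the familiar balance of bias and variance in ridge regression (see Hsu et al., 2014). The point of the theorem is the second term: above the floor, a radius $R$ is worth $R^2$ times as many labels.

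For instance, for $K(x,y)=\langle x,y\rangle/n$ on $\{-1,1\}^n$ with the uniform measure,
$$M_n(R)\asymp n^{-2/3}+\frac1{R\sqrt n}.$$
To compete optimally with functions of norm one, a learner must be allowed norm of order $n^{1/6}$. The effect also occurs for a fixed kernel. If $\lambda_i\asymp 1/(i\log^2(i+1))$, then (1.1) gives $M_n(1)\asymp(n\log n)^{-1/2}$, while $q_n\asymp n^{-1/2}/\log n$. The radius needed to reach $q_n$ is then of order $\sqrt{\log n}$.

Finally, suppose that $\mu$ is unknown and that the learner receives $N\ge n$ independent points, of which $n$ are labeled. Let $r_n^+>0$ solve $\sum_{i\le n}\min\{\lambda_i,r\}=nr^2$.

**Theorem 1.4**

*(i) For every $K$ there is a proper rule, not depending on $\mu$, with $\mathbb E\,\mathcal E(\hat f)\le C(\rho_n+r_N)$ for every distribution of $(X,Y)$.*

*(ii) Let $K$ be the linear kernel on $B$, and fix a non-increasing sequence $\lambda_i\ge0$ with $\sum_i\lambda_i\le1$ and $\lambda_1\ge1/N$. Over all labels and all measures whose eigenvalues are termwise at most $\lambda_i$, the minimax excess risk of proper rules is within absolute constant factors of $r_n^++r_N$.*

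For $N=n$, this shows that Mendelson's bound is minimax for proper rules under every such constraint on the spectrum, with no regularity condition. Unlabeled points can improve it polynomially. One eigenvalue $1/2$ followed by $n^2$ eigenvalues $1/(2n^2)$ gives the rate $1/n+1/\sqrt N$. We do not determine the sharp rate for an unknown measure when $R>1$.

The lower bounds usually compared with $r_n$ are of a different kind. Caponnetto and De Vito (2007) treat polynomial decay, Yang et al. (2017) treat regular spectra, and Lu et al. (2023) treat inner product kernels in high dimension. Pathak et al. (2024) obtain sharp rates for general ellipsoids and designs. All of them place the regression function in the class or in a similar ellipsoid. When it lies in $H_K$, properness is free, since one can project onto $H_K$. In the example on the cube, the rule $\hat f=0$ then has excess risk at most $1/n$, so such arguments cannot detect the rate $n^{-1/2}$.

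For arbitrary labels, Shamir (2015) gave lower bounds for the worst measure. Vaškevičius and Zhivotovskiy (2023) showed that, over balls of large radius, constrained least squares can be beaten by non-linear predictors. Entropy characterizations of learning under a given measure (Benedek and Itai, 1991; Hu et al., 2022) leave polynomial gaps in the accuracy. We know of no earlier characterization of $M_n(R)$ for finite $R$.

Our method has a precedent in Gaussian models, where one compares the best linear estimator with a suitable prior (Donoho et al., 1990). Juditsky and Nemirovski (2018) do this with a semidefinite program and a Gaussian prior, losing logarithmic factors. Our targets must be bounded at every point, and no such loss can be afforded. We therefore pass the Gaussian field through a sine, and control the resulting tensor powers as in proofs of Grothendieck's inequality.

Section 2 shows that $\psi_m$ measures what is left of a kernel after removing a part that is small in $L_1$. Sections 3 and 4 prove the lower and upper bounds for a given measure, and Section 5 treats an unknown one.

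### 1.1 Technical Preliminaries

Put $\Sigma=\mathbb E_\mu\Phi\otimes\Phi$, whose nonzero eigenvalues are those of $T_K$. If $\Sigma=0$, all the fixed points are defined to be $0$. Set
$$\theta=\mathbb E\,Y\Phi(X),\qquad L(\beta)=\langle\Sigma\beta,\beta\rangle-2\langle\beta,\theta\rangle,$$
and let $\beta^*$ minimize $L$ on $B$. Then $\mathcal E(f_\beta)=L(\beta)-L(\beta^*)$, and by convexity
$$\langle\Sigma(\beta-\beta^*),\beta-\beta^*\rangle\le\mathcal E(f_\beta)\qquad(\beta\in B).\tag{1.2}$$
Let $D_r=\min\{I,r\Sigma^{-1}\}^{1/2}$, acting as the identity on $\ker\Sigma$. The map $D_r\Phi$ has second moment $\min\{\Sigma,r\}$. Since $D_r^{-2}\preceq I+\Sigma/r$,
$$\langle\beta,z\rangle\le\Big(\|\beta\|+\sqrt{\langle\Sigma\beta,\beta\rangle/r}\Big)\|D_rz\|\qquad(\beta,z\in\ell_2).\tag{1.3}$$
For $\Psi\in L_2(\mu;\ell_2)$ write
$$\|\Psi\|_*=\sup_{|h|\le1}\|\mathbb E_\mu h\Psi\|=\sup_{\beta\in B}\mathbb E_\mu|\langle\beta,\Psi\rangle| .$$

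We use four standard facts.

**Lemma 1.5** (Fan, 1953) *Let $\mathcal C$ be a weakly compact convex subset of a Hilbert space and let $\mathcal W$ be a convex set. If $F:\mathcal C\times\mathcal W\to\mathbb R$ is convex and weakly lower semicontinuous in its first variable and concave in its second, then $\min_{\mathcal C}\sup_{\mathcal W}F=\sup_{\mathcal W}\min_{\mathcal C}F$.*

**Lemma 1.6** (Little Grothendieck inequality; see Pisier, 2012) *For every measurable $u:\Omega\to B$, one has $\|\mathbb E_\mu\Psi\otimes u\|_{HS}\le\sqrt{\pi/2}\,\|\Psi\|_*$.*

**Lemma 1.7** (Gaussian covariance identity; see Houdré and Pérez-Abreu, 1995) *Let $g,g'$ be independent standard Gaussian vectors in $\mathbb R^d$ and put $g_\tau=\tau g+\sqrt{1-\tau^2}g'$. For smooth $F,G$ with bounded gradients,*
$$\operatorname{Cov}(F(g),G(g))=\int_0^1\mathbb E\langle\nabla F(g),\nabla G(g_\tau)\rangle\,d\tau .$$

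**Lemma 1.8** (Symmetrization and contraction; see Meir and Zhang, 2003) *Let $\mathbb E_N$ be the empirical mean over independent copies $Z_1,\dots,Z_N$ of $Z$. Suppose that integrable functions $\ell_\beta$ satisfy $|\ell_\beta(z)-\ell_{\beta'}(z)|\le|\langle\beta-\beta',A(z)\rangle|$, with $\mathbb E\|A(Z)\|<\infty$. For any bounded $p:B\to\mathbb R$, any $\beta_0$ and independent random signs $\varepsilon_j$,*
$$\mathbb E\sup_{\beta\in B}\big[(\mathbb E-\mathbb E_N)\ell_\beta-p(\beta)\big]\le\mathbb E\sup_{\beta\in B}\Big[\frac2N\sum_j\varepsilon_j\langle\beta-\beta_0,A(Z_j)\rangle-p(\beta)\Big].$$

The letters $c$ and $C$ stand for positive absolute constants, not necessarily the same at each occurrence.

## 2. The Semidefinite Complexity of a Kernel Class

Let $\mathcal U_m$ be the set of measurable $u:\Omega\to B$ with $C_u:=\mathbb E_\mu u\otimes u\preceq I/m$. Write $U(x,y)=\langle u(x),u(y)\rangle$ and define
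$$\Gamma_m^2(\Psi)=\sup_{u\in\mathcal U_m}\|\mathbb E_\mu\Psi\otimes u\|_{HS}^2=\sup_{u\in\mathcal U_m}\iint\langle\Psi(x),\Psi(y)\rangle\,U(x,y)\,d\mu(x)\,d\mu(y) .$$
Taking $V=mU$ in Definition 1.1 shows that
$$\gamma_m(r):=\Gamma_m(D_r\Phi)=\psi_m(r)/\sqrt m .$$

The functional $\Gamma_m$ is a seminorm, does not increase when a contraction is applied to $\Psi$, and satisfies $\Gamma_m^2(\Psi)\le\mathbb E_\mu\|\Psi\|^2/m$. Also, $\gamma_m(r)$ is non-decreasing and $\gamma_m(r)/\sqrt r$ is non-increasing. Hence $\rho_m$ is well defined, $\rho_m\le m^{-1/2}$, and $\gamma_m(r)\le r$ exactly when $r\ge\rho_m$. Replacing $u$ by $u/R$ gives $\gamma_{mR^2}(\rho_m/R^2)\ge\rho_m/R^2$, so
$$\rho_{mR^2}\ge\rho_m/R^2\qquad(R\ge1).\tag{2.1}$$

The upper bounds all rest on the following decomposition.

**Theorem 2.1** *For every $\Psi\in L_2(\mu;\ell_2)$ and $m\ge1$, there is $\Psi_1$ with $\mathbb E_\mu\Psi_1\otimes\Psi_1\preceq\mathbb E_\mu\Psi\otimes\Psi$ and*
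$$\frac1m\mathbb E_\mu\|\Psi_1\|^2+\|\Psi-\Psi_1\|_*^2\le\Gamma_m^2(\Psi).\tag{2.2}$$
*Conversely, every $\Psi_1\in L_2(\mu;\ell_2)$ satisfies*
$$\Gamma_m(\Psi)\le\Big(\frac1m\mathbb E_\mu\|\Psi_1\|^2\Big)^{1/2}+\sqrt{\pi/2}\,\|\Psi-\Psi_1\|_* .\tag{2.3}$$

**Proof.** Inequality (2.3) follows from the triangle inequality and Lemma 1.6.

For (2.2), let $\mathcal C$ be the set of $\Psi_1$ whose second moment is dominated by that of $\Psi$. It is closed, bounded and convex, hence weakly compact. Let $\mathcal W$ be the convex set of kernels $W(x,y)=\langle w(x),w(y)\rangle$, where $w$ maps $\Omega$ into the unit ball of some $\mathbb R^d$. The function
$$F(\Psi_1,W)=\frac1m\mathbb E_\mu\|\Psi_1\|^2+\|\mathbb E_\mu(\Psi-\Psi_1)\otimes w\|_{HS}^2$$
is convex and continuous in $\Psi_1$, and affine in $W$.

Fix $w$. After a rotation, its nonzero coordinates are $w_j=\sqrt{s_j}\,e_j$, with $e_j$ orthonormal in $L_2(\mu)$. Put
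$$a_j=\mathbb E_\mu e_j\Psi,\qquad t_j=\frac{ms_j}{1+ms_j},\qquad \Psi_1=\sum_jt_je_ja_j .$$
By Bessel's inequality $\Psi_1\in\mathcal C$, and
$$F(\Psi_1,W)=\sum_j\|a_j\|^2\Big(\frac{t_j^2}m+s_j(1-t_j)^2\Big)=\sum_j\frac{s_j\|a_j\|^2}{1+ms_j}=\|\mathbb E_\mu\Psi\otimes u\|_{HS}^2,$$
where $u_j=w_j/\sqrt{1+ms_j}$. Since $u\in\mathcal U_m$, this is at most $\Gamma_m^2(\Psi)$. By Lemma 1.5, a single $\Psi_1\in\mathcal C$ satisfies $F(\Psi_1,W)\le\Gamma_m^2(\Psi)$ for all $W$. Taking the supremum over scalar $w$ gives (2.2). ■

**Proof of (1.1) and its sharpness.** For $u\in\mathcal U_n$ put $v_i=n\|\mathbb E_\mu\phi_iu\|^2$, so that $\psi_n^2(r)=\sup_u\sum_i\min\{\lambda_i,r\}v_i$. We have $0\le v_i\le1$, and $\sum_iv_i\le n$ by Bessel's inequality. This gives the upper bound. The choice $u=D_{1/n}\Phi$ has $v_i=\min\{1,n\lambda_i\}$ and gives the lower bound.

On $\{-1,1\}^{\mathbb N}$ with the uniform measure and $\Phi(x)=(\sqrt{\lambda_i}x_i)_i$, the choice $u(x)=(x_i/\sqrt n)_{i\le n}$ attains the upper bound. On $\{0,1,2,\dots\}$, let $\Phi(0)=0$, and for $i\ge1$ let $\mu\{i\}=\lambda_i$ and let $\Phi(i)$ be the $i$-th unit vector. Then $v_i=n\lambda_i\|u(i)\|^2\le n\lambda_i$ for every $u$, so the lower bound is attained. ■

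The next lemma will let us compare different measures.

**Lemma 2.2** *(i) If $Q$ is an orthogonal projection on $\ell_2$ with $\dim\ker Q=k$, then $\rho_n\le2k/n+\sqrt2\,\Gamma_n(Q\Phi)$.*

*(ii) If $r\ge\rho_n$, then at most $nr$ eigenvalues exceed $r$.*

**Proof.** (i) Let $r=\rho_n$ and $h(t)=rt/(r+t)$, so that $\min\{t,r\}\le2h(t)\le2t$. Let $T'$ be the integral operator with feature map $Q\Phi$. Since $T_K-T'$ has rank at most $k$, so does $h(T_K)-h(T')$, by the resolvent identity. The latter operator has norm at most $r$. For $u\in\mathcal U_n$ we have $\|T_U\|\le1/n$, and therefore
$$\operatorname{tr}(T_U\min\{T_K,r\})\le2\operatorname{tr}(T_Uh(T_K))\le2\operatorname{tr}(T_UT')+2kr/n .$$
Taking the supremum gives $r^2\le2\Gamma_n^2(Q\Phi)+2kr/n$, which implies the claim.

(ii) If $\lambda_k>r$, then (1.1) gives $nr^2\ge kr\min\{1,n\lambda_k\}$. As $krn\lambda_k>nr^2$, the minimum equals $1$, and $k\le nr$. ■

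## 3. A Random Target and the Lower Bounds

We construct a bounded random target that correlates with the class, but about which the sample reveals little.

Fix $0<a\le1/4$ and a measurable map $u$ from $\Omega$ to the unit ball of $\mathbb R^d$. For a standard Gaussian vector $g$ in $\mathbb R^d$, set
$$T_g(x)=a\,e^{\|u(x)\|^2/2}\sin\langle g,u(x)\rangle .$$
Then $|T_g|\le1/2$ and $\mathbb ET_g(x)=0$. With gradients taken in $g$, the Gaussian characteristic function gives
$$\begin{gathered}\mathbb E\,T_g(x)g=a\,u(x),\qquad \mathbb E\,T_g(x)T_g(y)=a^2\sinh U(x,y),\\ \mathbb E\langle\nabla T_g(x),\nabla T_g(y)\rangle=a^2\,U(x,y)\cosh U(x,y).\end{gathered}\tag{3.1}$$
Given $g$, let $S$ be a sample of size $n$ with labels $Y\in\{-1,1\}$ of conditional mean $T_g(X)$. Write $\bar T(x)=\mathbb E[T_g(x)\mid S]$.

The first step is a relative of the van Trees inequality (see Gill and Levit, 1995), in a form suited to nonlinear functions of $g$.

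**Lemma 3.1** *If $t:\mathbb R^d\to\mathbb R$ is smooth and bounded, has bounded gradient, and $\mathbb Et(g)=0$, then*
$$\mathbb E\big(\mathbb E[t(g)\mid S]\big)^2\le4a^2n\,\mathbb E\langle C_u\nabla t(g),\nabla t(g)\rangle .$$

**Proof.** Put $h=\mathbb E[t(g)\mid S]$ and $H(g)=\mathbb E[h\mid g]$. The score of the sample is
$$\sum_{j\le n}\frac{Y_j\nabla T_g(X_j)}{1+Y_jT_g(X_j)} .$$
Given $g$, it is centered and has covariance
$$n\,\mathbb E_\mu\frac{\nabla T_g\otimes\nabla T_g}{1-T_g^2}\preceq\frac{4e}3a^2nC_u\preceq J:=4a^2nC_u .$$
Differentiating under the integral and applying the Cauchy–Schwarz inequality, we get
$$\langle\nabla H(g),z\rangle^2\le\mathbb E[h^2\mid g]\,\langle Jz,z\rangle\qquad(z\in\mathbb R^d).$$
Hence, by Lemma 1.7,
$$\mathbb Eh^2=\mathbb EH(g)t(g)=\int_0^1\mathbb E\langle\nabla H(g),\nabla t(g_\tau)\rangle\,d\tau\le(\mathbb Eh^2)^{1/2}\big(\mathbb E\langle J\nabla t,\nabla t\rangle\big)^{1/2}.\qquad■$$

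**Lemma 3.2** *For $\Psi\in L_2(\mu;\ell_2)$ put $\sigma_k^2=\iint\langle\Psi(x),\Psi(y)\rangle U(x,y)^k\,d\mu\,d\mu$ and $\bar\sigma=\sup_{k\ \mathrm{odd}}\sigma_k$. If $\sigma_1>0$, then*

*(i) $\mathbb E\|\mathbb E_\mu T_g\Psi\|\ge a\sigma_1^2/(2\bar\sigma)$;*

*(ii) $\mathbb E\|\mathbb E_\mu\bar T\Psi\|^2\le9a^4n\|C_u\|\bar\sigma^2$;*

*(iii) $\mathbb E\|\bar T\|_{L_2(\mu)}^2\le11a^4n\operatorname{tr}C_u^2$.*

*If $u\in\mathcal U_m$, then in addition $\bar\sigma\le\Gamma_m(\Psi)$.*

**Proof.** (i) Let $Z=\mathbb E_\mu T_g\Psi$ and $G=\mathbb E_\mu\langle g,u\rangle\Psi$. By (3.1), $\mathbb E\langle Z,G\rangle=a\sigma_1^2$ and $\mathbb E\|Z\|^2\le a^2\bar\sigma^2\sinh1$. The vector $G$ is Gaussian, so $\mathbb E\|G\|^4\le3\sigma_1^4$. Hölder's inequality gives
$$a^2\sigma_1^4\le\mathbb E\|Z\|\,(\mathbb E\|Z\|^2)^{1/2}(\mathbb E\|G\|^4)^{1/2}\le2a\bar\sigma\sigma_1^2\,\mathbb E\|Z\| .$$

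(ii) Apply Lemma 3.1 to each coordinate of $Z$ and sum. By (3.1), the result is at most $4a^2n\|C_u\|\cdot a^2\bar\sigma^2\cosh1$.

(iii) Lemma 3.1 with $t(g)=T_g(x)$ gives $\mathbb E\bar T(x)^2\le4e\,a^4n\langle C_uu(x),u(x)\rangle$. Now integrate in $x$.

For the last claim, note that $\sigma_k=\|\mathbb E_\mu\Psi\otimes u^{\otimes k}\|_{HS}$, so it suffices to show that $u^{\otimes k}\in\mathcal U_m$. View a tensor $z$ of order $k$ as an operator from $\mathbb R^d$ to $(\mathbb R^d)^{\otimes(k-1)}$. Since $\|u\|\le1$,
$$\mathbb E_\mu\langle z,u^{\otimes k}\rangle^2\le\mathbb E_\mu\|zu\|^2\le\|z\|_{HS}^2/m .\qquad■$$

**Theorem 3.3** *For $1\le R<\infty$, one has $M_n(R)\ge c\rho_{nR^2}$. If $\lambda_1\ge1/n$, then also $M_n(\infty)\ge cq_n$.*

**Proof.** Define the gain of $f$ by $\mathcal G(f)=2\mathbb E_\mu fT_g-\mathbb E_\mu f^2$, so that $\mathcal E(f)=\max_{H_K}\mathcal G-\mathcal G(f)$. It suffices to bound the excess risk on average over $g$. Put $\theta_g=\mathbb E_\mu T_g\Phi$ and $\bar\theta=\mathbb E_\mu\bar T\Phi$.

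For $s>0$ and $0\le t\le1$, consider $\beta=tD_se$, where $e$ is a unit vector in the direction of $D_s\theta_g$. This gives
$$\mathbb E\max_{H_K}\mathcal G\ge2t\,\mathbb E\|D_s\theta_g\|-t^2s .\tag{3.2}$$
For any rule, conditioning on the sample replaces $T_g$ by $\bar T$ in the gain. Completing the square, we obtain
$$\mathbb E\,\mathcal G(\hat f)\le\mathbb E\|\bar T\|_{L_2(\mu)}^2 .\tag{3.3}$$
If $\hat f\in RH_K$, then (1.3) gives in the same way
$$\mathbb E\,\mathcal G(\hat f)\le2R\,\mathbb E\|D_s\bar\theta\|+\mathbb E\|D_s\bar\theta\|^2/s .\tag{3.4}$$

For the first claim, take $m=nR^2$ and $a=1/200$, and let $s>0$ solve $a\gamma_m(s)=s$. Since $a\gamma_m(a^2\rho_m)\ge a^2\rho_m$, we have $s\ge a^2\rho_m$. Put $\Psi=D_s\Phi$, so that $\Gamma_m(\Psi)=s/a$. Choose $u\in\mathcal U_m$ with $\sigma_1^2\ge\Gamma_m^2(\Psi)/2$. By truncating coordinates, it can be taken finite-dimensional. Lemma 3.2 yields
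$$\mathbb E\|D_s\theta_g\|\ge s/4,\qquad\mathbb E\|D_s\bar\theta\|^2\le9a^2s^2/R^2 .$$
By (3.2) with $t=1/4$ and by (3.4), the average excess risk is at least $(1/16-6a-9a^2)s\ge s/40$.

For the second claim, write $q=q_n$. The assumption $\lambda_1\ge1/n$ implies $nq\ge1$. Let $\Pi$ project onto the first $d$ eigenvectors of $\Sigma$, where $d$ is so large that $\sum_{i\le d}\min\{\lambda_i,q\}^2\ge nq^3/4$. Take $\Psi=\Pi D_q\Phi$ and $u=\Psi/\sqrt{nq}$. Then $\|u\|\le1$, $\sigma_1\ge q/2$ and $\operatorname{tr}C_u^2\le q/n$. Moreover $\bar\sigma=\sigma_1$, because $\sigma_k^2=nq\iint U^{k+1}$ and $|U|\le1$.

Lemma 3.2(i) now gives $\mathbb E\|D_q\theta_g\|\ge aq/4$. Use (3.2) with $s=q$ and $t=a/4$, together with (3.3) and Lemma 3.2(iii). The average excess risk is at least $(a^2/16-11a^4)q$, and we take $a=1/20$. ■

Since $M_n(R)\ge M_n(\infty)$, this proves the lower bounds in Theorems 1.2 and 1.3.

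**Remark 3.4** If $\mu$ is non-atomic and $R<\infty$, the same bounds hold for noise-free targets $\Omega\to\{-1,1\}$. Split $\Omega$ into $p$ cells of measure $1/p$. On the $j$-th cell use the target $\operatorname{sign}(T_g(x)-\xi_j)$, where the $\xi_j$ are independent and uniform on $[-1,1]$. The law of $(g,S)$ changes by at most $n^2/p$ in total variation, and $\theta$ changes by at most $2/\sqrt p$ in root mean square. On $RH_K$ the excess risk is bounded and is $2(R+1)$-Lipschitz in $\theta$, so we may let $p\to\infty$.

## 4. Optimal Rules for a Given Measure

The proper rule estimates $\theta$ with the modified features of Theorem 2.1. Because the labels are bounded, the discarded part causes only a small bias.

**Proof of the upper bound in Theorem 1.2.** Put $r=\rho_n$, apply Theorem 2.1 to $\Psi=D_r\Phi$ with $m=n$, and set
$$\hat\theta=D_r^{-1}\,\frac1n\sum_{j\le n}Y_j\Psi_1(X_j),\qquad Z=\|D_r(\hat\theta-\theta)\| .$$
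Splitting into bias and variance gives
$$\mathbb EZ^2\le\|\Psi-\Psi_1\|_*^2+\frac1n\mathbb E_\mu\|\Psi_1\|^2\le r^2 .$$
Let $\hat\beta$ minimize $\langle\Sigma\beta,\beta\rangle-2\langle\beta,\hat\theta\rangle$ on $B$, and write $\mathcal E=\mathcal E(f_{\hat\beta})$. By (1.2) and (1.3),
$$\mathcal E\le2\langle\hat\beta-\beta^*,\hat\theta-\theta\rangle\le2Z\big(2+\sqrt{\mathcal E/r}\big)\le4Z+\frac{\mathcal E}2+\frac{2Z^2}r .$$
Hence $\mathbb E\,\mathcal E\le8\,\mathbb EZ+4\,\mathbb EZ^2/r\le12r$. ■

With radius $R$, we use the decomposition designed for $nR^2$ labels, although only $n$ are available. The extra noise increases the norm of the output, but has little effect on its risk.

**Proof of the upper bound in Theorem 1.3.** For $R\le5$, the bound follows from Theorem 1.2 and (2.1). The case $R=\infty$ follows from the finite case, since $\rho_m\to0$. So let $5\le R<\infty$, $m=nR^2$ and $r=\max\{q_n,\rho_m\}\ge1/n$.

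Let $\Pi$ project onto the eigenvectors of $\Sigma$ with eigenvalue greater than $r$, let $k$ be its rank, and put $Q=I-\Pi$. Since $r\ge q_n$,
$$k\le nr,\qquad\operatorname{tr}(Q\Sigma^2)\le nr^3 .$$
As $L(\beta)=L(\Pi\beta)+L(Q\beta)$, the two parts can be handled separately.

The feature map $\Pi\Phi$ has rank $k$, so its fixed point is at most $k/n$. The proper rule for it gives $\hat\beta_1\in\Pi B$ with $\mathbb EL(\hat\beta_1)\le L(\Pi\beta^*)+12r$.

For the other part, $Q\Phi=QD_r\Phi$ implies $\Gamma_m(Q\Phi)\le r$. Apply Theorem 2.1 to $Q\Phi$ and write
$$\hat\theta=\frac1n\sum_{j\le n}Y_j\Psi_1(X_j)=Q\theta+b+\xi,$$
where $b$ is deterministic and $\mathbb E\xi=0$. All these vectors lie in the range of $Q$, and
$$\|b\|\le r,\qquad\mathbb E\|\xi\|^2\le R^2r^2,\qquad\mathbb E\,\xi\otimes\xi\preceq Q\Sigma/n .$$
Put $t=\|Q\theta\|$ and $\zeta=\langle\xi,Q\theta\rangle/t$, with $\zeta=0$ if $t=0$. The last bound gives
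$$\mathbb E\zeta^2\le r/n\le r^2,\qquad\mathbb E\langle\Sigma\xi,\xi\rangle\le r^3 .\tag{4.1}$$
Define
$$\kappa=\max\Big\{16r,\ \frac{\|\hat\theta\|}{R-1}\Big\},\qquad\hat\beta_2=\hat\theta/\kappa .$$
Then $\|\hat\beta_1+\hat\beta_2\|\le R$. We have $L(Q\beta^*)\ge-2t$, and
$$\langle\Sigma\hat\theta,\hat\theta\rangle\le4rt^2+4r^3+2\langle\Sigma\xi,\xi\rangle,$$
$$2\langle\hat\theta,Q\theta\rangle\ge2t^2-2t(r+|\zeta|)\ge\tfrac32t^2-2(r+|\zeta|)^2 .$$
Since $\kappa\ge16r$, it follows that
$$L(\hat\beta_2)-L(Q\beta^*)\le\Big(2t-\frac{t^2}\kappa\Big)+\frac{(r+|\zeta|)^2}{8r}+\frac{4r^3+2\langle\Sigma\xi,\xi\rangle}{256r^2}.$$
By (4.1), the last two terms have expectation at most $Cr$.

For the first term, put $\Lambda=17r+\|\xi\|/(R-1)$, so that $\kappa\le t/4+\Lambda$ and $\mathbb E\Lambda\le19r$. If $t\ge4\Lambda$, then $\kappa\le t/2$ and the term is non-positive. Otherwise it is at most $8\Lambda$. Thus the rule $\hat\beta_1+\hat\beta_2$ has expected excess risk at most $Cr$. ■

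**Remark 4.1** For the absolute loss, the minimax excess risk of proper rules is of order $\Gamma=\Gamma_n(\Phi)$. For the upper bound, apply Theorem 2.1 to $\Phi$ and minimize the empirical risk of $\langle\beta,\Psi_1\rangle$ over $B$. By Lemma 1.8, the expected excess risk of $f_{\hat\beta}$ is at most $2(\mathbb E_\mu\|\Psi_1\|^2/n)^{1/2}+2\|\Phi-\Psi_1\|_*\le3\Gamma$. For the lower bound, $|f-Y|=1-Yf$ when $Y=\pm1$ and $f\in H_K$. Lemma 3.2, with $\sigma_1^2\ge\Gamma^2/2$, then gives an average excess risk of at least $\mathbb E\|\theta_g\|-\mathbb E\|\bar\theta\|\ge(a/4-3a^2)\Gamma$, and we take $a=1/24$.

## 5. Learning with an Unknown Measure

We run the proper rule for the empirical measure $\mu_N$ of all $N$ points. To return to $\mu$ we need a version in expectation of Mendelson's comparison between empirical and true excess losses. Its proof uses an offset, in the manner of Liang et al. (2015).

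**Lemma 5.1** *If $\ell_\beta(x,y)=(f_\beta(x)-y)^2-(f_{\beta^*}(x)-y)^2$, then*
$$\mathbb E\sup_{\beta\in B}(\mathbb E\ell_\beta-2\mathbb E_N\ell_\beta)\le96r_N .$$

**Proof.** Put $r=r_N$ and $p(\beta)=\langle\Sigma(\beta-\beta^*),\beta-\beta^*\rangle$. By (1.2), the quantity in the supremum is at most $2(\mathbb E-\mathbb E_N)\ell_\beta-p(\beta)$. Let $Z=\|N^{-1}\sum_j\varepsilon_jD_r\Phi(X_j)\|$, so that $\mathbb EZ^2=r^2$. Lemma 1.8 with $A=8\Phi$, followed by (1.3), bounds the expectation by
$$\mathbb E\sup_{p\ge0}\big[16Z(2+\sqrt{p/r})-p\big]=32\,\mathbb EZ+64\,\mathbb EZ^2/r\le96r .\qquad■$$

**Lemma 5.2** *Let $\hat\rho_n$ be the fixed point of Definition 1.1 for $(K,\mu_N)$. Then $\mathbb E\hat\rho_n\le C(\rho_n+r_N)$.*

**Proof.** Put $r=\max\{\rho_n,r_N\}$, and let $Q$ be the spectral projection of $\Sigma$ on $[0,r]$. By Lemma 2.2(ii), $\dim\ker Q\le nr$. Also $\Gamma_n(Q\Phi)\le r$ and $\operatorname{tr}(Q\Sigma)\le\psi^2(r)\le Nr^2$. Theorem 2.1, applied under $\mu$, gives $Q\Phi=\Psi_1+\Psi_2$ with
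$$\mathbb E_\mu\|\Psi_1\|^2\le nr^2,\qquad\|\Psi_2\|_*\le r,\qquad\mathbb E_\mu\|\Psi_2\|^2\le4Nr^2 .$$
Now apply Lemma 2.2(i) and (2.3) under $\mu_N$:
$$\hat\rho_n\le2r+\Big(\frac2n\mathbb E_N\|\Psi_1\|^2\Big)^{1/2}+\sqrt\pi\,\sup_{\beta\in B}\mathbb E_N|\langle\beta,\Psi_2\rangle| .$$
The middle term has expectation at most $\sqrt2r$. By Lemma 1.8, the supremum has expectation at most $\|\Psi_2\|_*+2(\mathbb E_\mu\|\Psi_2\|^2/N)^{1/2}\le5r$. ■

**Proof of Theorem 1.4.** (i) Think of all $N$ points as labeled, with only the first $n$ labels visible. Draw $n$ indices independently and uniformly from $\{1,\dots,N\}$, and map them into $\{1,\dots,n\}$ by a permutation that depends only on these indices. By exchangeability, conditionally on the empirical distribution of the $N$ pairs, the selected pairs form an independent sample from it. All their labels are visible.

Apply the proper rule of Section 4 for $(K,\mu_N)$ to this sample. Its output satisfies
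$$\mathbb E\,\mathbb E_N\ell_{\hat\beta}\le\mathbb E\big[\mathbb E_N\ell_{\hat\beta}-\min_{\beta\in B}\mathbb E_N\ell_\beta\big]\le12\,\mathbb E\hat\rho_n .$$
Lemmas 5.1 and 5.2 give $\mathbb E\,\mathcal E(f_{\hat\beta})\le24\,\mathbb E\hat\rho_n+96r_N\le C(\rho_n+r_N)$.

(ii) The upper bound follows from (i) and (1.1), since $r_n^+$ and $r_N$ are monotone in the eigenvalues. For the lower bound $cr_n^+$, apply Theorem 1.2 to the law of $(\sqrt{\lambda_i}\varepsilon_i)_i$, for which $\rho_n=r_n^+$. Once the measure is fixed, unlabeled points are only a source of randomness.

It remains to obtain the lower bound $cr_N$. Put $z^2=N^{-1}\sum_{i>N}\lambda_i$. By the definition of $r_N$, either $z^2\ge r_N^2/2$ or $\sum_{i\le N}\min\{\lambda_i,r_N\}\ge Nr_N^2/2$. In the second case $r_N^+\ge r_N/2$. Since $r_N^+\le r_n^+$, we conclude that $r_N\le2\max\{r_n^+,z\}$. It therefore suffices to prove a lower bound $cz$ under the assumption $r_n^+\le az$, where $a=1/5$. From $(r_N^+)^2\ge\min\{\lambda_N,r_N^+\}$ and $\lambda_N\le1$ we then get $\lambda_N\le(r_N^+)^2\le a^2z^2$.

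Let $(\omega_i)_{i>N}$ be independent uniform signs and put $b=a/\sqrt N$. Given $\omega$, let $X=(\sqrt{\lambda_i}\,\eta_i)_{i>N}$, where the $\eta_i$ are independent signs with means $b\omega_i$. Take $Y\equiv1$. Then
$$\theta=(b\sqrt{\lambda_i}\,\omega_i)_{i>N},\qquad\|\theta\|=az,\qquad\Sigma=(1-b^2)\operatorname{diag}(\lambda_i)_{i>N}+\theta\otimes\theta .$$
We have $\|\Sigma\|\le2a^2z^2\le1/N\le\lambda_1$. By interlacing, the $j$-th eigenvalue of $\Sigma$ is at most $\lambda_{N+j-1}\le\lambda_j$ for $j\ge2$. So all these measures are admissible, and $\min_BL\le-2az+2a^2z^2$.

The posterior of $\omega_i$ depends only on the $N$ observed copies of $\eta_i$. If $p_\pm$ are their laws given $\omega_i=\pm1$, then
$$\mathbb E\big(\mathbb E[\omega_i\mid\text{data}]\big)^2=\sum\frac{(p_+-p_-)^2}{2(p_++p_-)}\le\sum(\sqrt{p_+}-\sqrt{p_-})^2=2\big(1-(1-b^2)^{N/2}\big)\le2a^2 .$$
Thus the posterior mean $\bar\theta$ satisfies $\mathbb E\|\bar\theta\|\le\sqrt2a^2z$, and every proper rule has $\mathbb EL(\hat\beta)\ge-2\sqrt2a^2z$. Since $z\le1$, its average excess risk is at least $2az(1-az-\sqrt2a)\ge az$. ■

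## References

G. M. Benedek and A. Itai. Learnability with respect to fixed distributions. *Theoretical Computer Science*, 86:377–389, 1991.

A. Caponnetto and E. De Vito. Optimal rates for the regularized least-squares algorithm. *Foundations of Computational Mathematics*, 7:331–368, 2007.

D. L. Donoho, R. C. Liu, and B. MacGibbon. Minimax risk over hyperrectangles, and implications. *Annals of Statistics*, 18:1416–1437, 1990.

K. Fan. Minimax theorems. *Proceedings of the National Academy of Sciences*, 39:42–47, 1953.

R. D. Gill and B. Y. Levit. Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli*, 1:59–79, 1995.

C. Houdré and V. Pérez-Abreu. Covariance identities and inequalities for functionals on Wiener and Poisson spaces. *Annals of Probability*, 23:400–419, 1995.

D. Hsu, S. M. Kakade, and T. Zhang. Random design analysis of ridge regression. *Foundations of Computational Mathematics*, 14:569–600, 2014.

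L. Hu, C. Peale, and O. Reingold. Metric entropy duality and the sample complexity of outcome indistinguishability. In *Algorithmic Learning Theory*, 2022.

A. Juditsky and A. Nemirovski. Near-optimality of linear recovery in Gaussian observation scheme under $\|\cdot\|_2^2$-loss. *Annals of Statistics*, 46:1603–1629, 2018.

T. Liang, A. Rakhlin, and K. Sridharan. Learning with square loss: localization through offset Rademacher complexity. In *Conference on Learning Theory*, 2015.

W. Lu, H. Zhang, Y. Li, M. Xu, and Q. Lin. Optimal rate of kernel regression in large dimensions. arXiv:2309.04268, 2023.

R. Meir and T. Zhang. Generalization error bounds for Bayesian mixture algorithms. *Journal of Machine Learning Research*, 4:839–860, 2003.

S. Mendelson. On the performance of kernel classes. *Journal of Machine Learning Research*, 4:759–771, 2003.

R. Pathak, M. J. Wainwright, and L. Xiao. Noisy recovery from random linear observations: sharp minimax rates under elliptical constraints. *Annals of Statistics*, 52, 2024.

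G. Pisier. Grothendieck's theorem, past and present. *Bulletin of the AMS*, 49:237–323, 2012.

O. Shamir. The sample complexity of learning linear predictors with the squared loss. *Journal of Machine Learning Research*, 16:3475–3486, 2015.

T. Vaškevičius and N. Zhivotovskiy. Suboptimality of constrained least squares and improvements via non-linear predictors. *Bernoulli*, 29:473–495, 2023.

Y. Yang, M. Pilanci, and M. J. Wainwright. Randomized sketches for kernels: fast and optimal nonparametric regression. *Annals of Statistics*, 45:991–1023, 2017.
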